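# Bayesian GANs with Large Projection Critics: Two Sharp Thresholds for a Scalar Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian GAN (B-GAN) learns a posterior sampler by playing against a critic that is Lipschitz in the parameter. Such samplers sometimes recover the posterior and sometimes lose all their spread. We determine when each happens for a scalar parameter with a concentrating posterior and a small but flexible generator. Our critics are linear in many fixed data features, which are either Gaussian and ancillary, or nearly orthogonal and subject to a norm bound. Minimizers of the adversarial loss have an explicit limit. It depends on the ratio $\gamma$ of critic capacity to the number of simulations per posterior standard deviation near the true parameter. For asymptotically normal posteriors there are two thresholds, $\gamma_1\approx0.564$ and $\gamma_2\approx1.172$. Up to $\gamma_1$ the sampler is asymptotically correct, although the critic overfits. Between the thresholds it understates tail probabilities by a factor below two. Beyond $\gamma_2$ it jumps to a point mass. For the norm-bounded critics we also find the order of the collapse threshold in every dimension.

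**Keywords:** Bernstein–von Mises Theorem, Credible Intervals, Generative Adversarial Networks, Likelihood-free Bayesian Inference, Phase Transitions

## 1. Critics and Their Limits

A posterior sampler is useful only if its spread can be trusted. This is hard to check when the likelihood is unavailable, and simulation-based methods are often overconfident (Hermans et al., 2022).

Let $\theta$ have prior density $\pi$, and let $X$ be a dataset of size $n$ simulated given $\theta$. We have a reference table $\{(X_j,\theta_j)\}_{j=1}^T$ of independent copies of $(X,\theta)$ and want the posterior at observed data $X_0$. The B-GAN of Wang and Ročková (2026) trains a generator on this table against a critic $f(X,\theta)$ whose slope in $\theta$ is at most one. Ramesh et al. (2022) study a related Jensen–Shannon scheme.

Two extremes are understood. If the critic class is small relative to $T$, uniform convergence controls the error. This is the approach of Arora et al. (2017), Liang (2021) and Theorem 1 of Wang and Ročková (2026). If the critic can treat every row separately, the loss becomes the mean distance between the generated draw and $\theta_j$. A generator that cannot memorize the table then does best by always returning the posterior median.

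The second extreme matters in practice. Adler and Öktem (2018) observed that conditional Wasserstein GANs tend to ignore their noise input, and later methods add a reward for spread (Bendel et al., 2023; Spence et al., 2026). Bellemare et al. (2017) showed that a sample Wasserstein loss can have the wrong minimizer. Yet the refined B-GAN samplers of Wang and Ročková (2026) perform well with critics that have more weights than the table has rows.

We describe the whole passage between these extremes for two families of critics with fixed data features. For a scalar parameter in a regular model with Fisher information $I$, the answer depends on
$$
\gamma=\frac{\Gamma\sqrt{nI(\theta_0)}}{T\,\pi(\theta_0)},
$$
where $\Gamma$ is an explicit critic capacity. As $\gamma$ grows, the limiting posterior probability of the sampler's 95% interval stays at 95%, then falls continuously to about 90.5%, and then jumps to zero. The result concerns approximate global minimizers of the loss, with the Lipschitz constraint imposed exactly on the table.

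Other theory for learned conditional distributions gives convergence rates or sufficient table sizes (Frazier et al., 2024; Park et al., 2026). Bai et al. (2021) computed the under-coverage of high-dimensional quantile regression, where the fitted model is large. Here the fitted model is small and only its opponent is large, as in the many-instrument bias of Bekker (1994). To our knowledge, no earlier work gives the limit of an adversarial posterior sampler in this intermediate regime.

Section 2 defines the game. Section 3 states the results and Section 4 discusses them. The proofs are in Appendix A.

## 2. Adversarial Bayes with Projection Critics

Limits are taken as $n\to\infty$, and dependence on $n$ is usually suppressed. The parameter is scalar until Section 3.2. It may be one coordinate of a larger parameter, since only the joint law of $(X,\theta)$ enters. The posterior has width of order $h\to0$, typically $h=n^{-1/2}$. We put $N=Th$ and assume $N\to\infty$.

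### 2.1 The Game

Let $S=S(X)$ be a statistic, possibly $X$ itself, and write $S_j=S(X_j)$.

**Definition 1 (Generator).** A generator is a map $g(Z,S)$ with $Z\sim N(0,1)$ and $E_Z|g(Z,S)|<\infty$. Its distribution function is $F_g(t\mid S)=P_Z\{g(Z,S)\le t\}$.

**Definition 2 (Critic).** Fix features $b(S)\in\mathbb R^k$ and $\phi(X)$, the latter in a Hilbert space. A critic is a function
$$
f(X,\theta)=\langle b(S),\psi_0(\theta)\rangle+\langle\phi(X),\psi(\theta)\rangle,
$$
where $\psi_0,\psi$ are Lipschitz and $f(X_j,\cdot)$ is 1-Lipschitz for every $j\le T$.

This is the projection architecture of Miyato and Koyama (2018), with a fixed embedding of the data and a free embedding of the parameter. The loss is
$$
\mathcal L(g)=\sup_f\sum_{j=1}^T\big\{E_Zf(X_j,g(Z,S_j))-f(X_j,\theta_j)\big\}.\tag{1}
$$
We integrate over $Z$ because the B-GAN algorithm draws fresh noise at every step. A *B-GAN estimator* is any $\hat g$ in a class $\mathcal G$ with $\mathcal L(\hat g)\le\inf_{\mathcal G}\mathcal L+o_P(N)$. We assume that $\hat g$ and suprema over $\mathcal G$ are measurable.

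### 2.2 Two Designs

The features $b$ are arbitrary and may be chosen to resolve the posterior. The features $\phi$ supply the excess capacity.

**Design I (finite width).** The vector $\phi(X)\sim N(0,I_P)$ is independent of $(S,\theta)$, and $P/T\to0$. There is no further constraint. The capacity is
$$
\Gamma=\frac{P}{2\log(T/P)}.
$$

**Design II (bounded norm).** Here $S=X$ and $\psi$ must be $\Lambda$-Lipschitz. The Gram matrix $\mathbf K=(\langle\phi(X_i),\phi(X_j)\rangle)_{i,j}$ splits as $\mathbf K_0+\mathbf K_1$. Both parts are functions of the $X_j$, the matrix $\mathbf K_0\succeq0$ has rank at most $k$, and $\|\mathbf K_1-I\|_{\rm op}\to0$ in probability. The capacity is $\Gamma=\Lambda^2$.

Splits of this kind are familiar for kernels on high-dimensional inputs (El Karoui, 2010; Ghorbani et al., 2021).

**Example 1 (Toy Example).** Let $X$ consist of $n$ independent $N(\theta,1)$ observations, with $\theta$ uniform on $[0,1]$, and let $S$ be their mean. Critics that are affine in the raw data belong to Design I. Here $b=(1,S)$, and $\phi$ lists $P=n-1$ orthonormal contrasts.

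**Example 2 (General i.i.d. Data).** Suppose the $n$ observations are i.i.d. given the parameter, with uniformly bounded densities. Take the kernel $\exp(-\|X-X'\|^2/2)$, which corresponds to an infinitely wide layer of Fourier features. Then $E\|\mathbf K-I\|_F^2\le T^2\varrho^n$ for some $\varrho<1$. Design II therefore applies whenever $\log T=o(n)$.

## 3. Theory

**Assumption A (concentrating posterior).** The prior density $\pi$ is fixed and continuous almost everywhere. There is a statistic $m=m(S)$ such that
$$
E\int\Big|\Pi(\theta\le t\mid X)-\Phi\Big(\frac{t-m}{h\,s(m)}\Big)\Big|\,dt=o(h).\tag{2}
$$
Here $s:\mathbb R\to[s_-,s_+]\subset(0,\infty)$ is continuous, and $\Phi$ is a continuous, strictly increasing distribution function with finite mean and median zero. The densities $\pi_n$ of $m$ are uniformly bounded. For almost every $t$, $\pi_n(t_n)\to\pi(t)$ whenever $t_n\to t$.

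With $\Phi$ standard normal, $h=n^{-1/2}$ and $s=I^{-1/2}$, condition (2) is the Bernstein–von Mises approximation in mean Wasserstein distance. We call this the *regular case*.

**Assumption B (small, flexible generator).** The pseudo-dimension satisfies $Pdim(\mathcal G)\log T=o(N)$. For every bounded measurable $\varphi$,
$$
\inf_{g\in\mathcal G}E|g(Z,S)-m-h\varphi(Z,m)|=o(h).
$$

If $N/\log T\to\infty$, this holds for ReLU networks with inputs $(Z,m)$, two hidden layers and slowly growing width (see Bartlett et al., 2019, for the pseudo-dimension). Under Assumption B the generator can approximate the true posterior, so the distortions below are caused by the game.

### 3.1 The Limiting Sampler

For $p\in[0,1]$ and $\kappa\in[0,2]$, put
$$
q(p)=\min(p,1-p),\qquad a_\kappa(p)=\min\Big\{\kappa,\frac1{1-q(p)}\Big\},
$$
$$
\mathcal E(\kappa)=\int a_\kappa(\Phi)^2\,\Phi(1-\Phi)\,dz,\qquad \mathcal V(\kappa)=\int a_\kappa(\Phi)\,\Phi(1-\Phi)\,dz,
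$$
where $\Phi=\Phi(z)$. The function $\mathcal E$ is continuous and strictly increasing. The thresholds are
$$
\gamma_1=\mathcal E(1)=\int\Phi(1-\Phi)\,dz,\qquad\gamma_2=\mathcal E(2)=\int\frac{q(\Phi)}{1-q(\Phi)}\,dz.
$$
Always $\gamma_1<\gamma_2\le4\gamma_1$. In the regular case, $\gamma_1\approx0.564$ and $\gamma_2\approx1.172$.

For $0<\gamma<\gamma_2$, let $\kappa=\kappa(\gamma)$ solve $\mathcal E(\kappa)=\gamma$ and define
$$
D_\gamma(p)=\min\Big\{p,\frac{p}{\kappa(1-p)}\Big\},\qquad D_\gamma(1-p)=1-D_\gamma(p)\qquad(0\le p\le\tfrac12).
$$
For $\gamma\in[\gamma_2,\infty]$, let $\kappa(\gamma)=2$ and $D_\gamma(p)=1\{p\ge\frac12\}$.

Draw $(X_0,\theta_0)$ from the joint law, independently of the table. Write $m_0=m(S_0)$, and let
$$
\hat\Phi(z)=F_{\hat g}\big(m_0+h\,s(m_0)z\mid S_0\big)
$$
be the standardized B-GAN posterior.

**Theorem 1.** *Suppose Assumptions A and B hold, and the critic follows Design I or II with $k=o(N)$ and $\Gamma/N\to c\in(0,\infty)$. Put*
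$$
\gamma(t)=\frac{c}{\pi(t)s(t)},
$$
*and suppose that $\{t:\gamma(t)=\gamma_2\}$ has prior probability zero. Then, for every B-GAN estimator:*

*(a) The Lévy distance between $\hat\Phi$ and $D_{\gamma(\theta_0)}\circ\Phi$ tends to zero in probability.*

*(b) $\mathcal L(\hat g)/N\to\int\pi(t)s(t)\,\mathcal V(\kappa(\gamma(t)))\,dt$ in probability.*

*Proof.* Sections A.1–A.3.

| Value of $\gamma(\theta_0)$ | Limit of the standardized sampler |
|---|---|
| $\gamma\le\gamma_1$ | The true limiting posterior $\Phi$ |
| $\gamma_1<\gamma<\gamma_2$ | A tail probability $p<1-1/\kappa$ is reported as $p/\{\kappa(1-p)\}$, where $1<\kappa<2$; the center is correct |
| $\gamma>\gamma_2$ | A point mass at the median |

The second transition is discontinuous, since $D_\gamma\circ\Phi$ tends to a continuous distribution as $\gamma\uparrow\gamma_2$. Because $\gamma$ varies with $\theta_0$, one trained generator can be in all three phases.

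Informally, the mechanism is as follows. At a cut point $t$, row $j$ has the residual $F_g(t\mid S_j)-1\{\theta_j\le t\}$. The critic multiplies the residuals by its slopes. Each slope is at most one, and the squared slopes available for fitting noise sum to about $\Gamma$. While only the second constraint binds, the generator faces least squares and reports correct probabilities. When both bind, it faces the loss of Huber (1964), which discounts the rows whose $\theta_j$ fell in a posterior tail. When only the first binds, it faces absolute loss and reports the median.

**Corollary 1 (Credible Intervals).** *In the setting of Theorem 1, let $\hat I$ be the interval between the $\beta$ and $1-\beta$ quantiles of $F_{\hat g}(\cdot\mid S_0)$, where $0<\beta<\frac12$. With $\kappa=\kappa(\gamma(\theta_0))$,*
$$
\Pi(\theta\in\hat I\mid X_0)=o_P(1)+\begin{cases}1-2\max\Big\{\beta,\dfrac{\kappa\beta}{1+\kappa\beta}\Big\},&\gamma(\theta_0)<\gamma_2,\\[2mm]0,&\gamma(\theta_0)>\gamma_2.\end{cases}
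$$

*Proof.* Theorem 1(a) gives convergence of the standardized endpoints. Below $\gamma_2$, the solution of $D_\gamma(p)=\beta$ is the displayed maximum. Above $\gamma_2$, both endpoints tend to zero. By (2), the standardized true posterior tends to the continuous distribution $\Phi$. ∎

**Example 3 (Toy Example Continued).** Take $m=S$, $h=n^{-1/2}$ and $s=1$. The variable $\zeta=(\theta-m)/h$ is standard normal, and the density of $(m,\zeta)$ converges in $L^1$ to the product of $\pi$ and the normal density. This gives (2), and $\pi_n$ is a Gaussian smoothing of $\pi$.

Let $T\sim\tau n^{3/2}/\log n$. Then $\Gamma\sim n/\log n$ and $\gamma=1/\tau$. The sampler is asymptotically correct exactly when $\tau\ge1/\gamma_1\approx1.77$, and it collapses when $\tau<1/\gamma_2\approx0.85$. Neither threshold moves if we give the critic $o(n/\log n)$ more functions of the sufficient statistic, such as the indicators of $n^{3/4}$ bins.

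**Remark 1 (Harmless Overfitting).** The true posterior has population loss zero. By Theorem 1(b), the training loss is of order $N$ even in the first phase. That is the order of the cost of misplacing every draw by a posterior width. An error bound based on the largest gap between empirical and population losses therefore cannot establish the first phase. There is no conflict with Theorem 1 of Wang and Ročková (2026), because our critics have infinite pseudo-dimension.

**Remark 2 (Where to Simulate).** In the regular case, suppose $\pi$ is positive on a bounded interval $\Theta$ and zero elsewhere. The first phase covers $\Theta$ exactly when $\pi\ge(c/\gamma_1)\sqrt I$ there. Integration shows that this requires
$$
T\ge(1+o(1))\,\frac{\Gamma}{\gamma_1}\int_\Theta\sqrt{nI(t)}\,dt.
$$
Jeffreys' prior attains equality. More generally, drawing the table from a density with more mass near $\theta_0$ lowers $\gamma(\theta_0)$. This suggests one reason why the two-step refinement of Wang and Ročková (2026) helps.

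### 3.2 Vector Parameters

Now let $\theta,Z\in\mathbb R^d$, with $d$ fixed and Lipschitz constants taken in the Euclidean norm. Let $E_0$ denote expectation over $(Z,X_0)$ with the table fixed.

**Theorem 2.** *Consider Design II. Suppose the posterior is within $o(h)$ of $N(m,h^2\Sigma(X))$ in mean Wasserstein-1 distance, where $0\prec\Sigma(X)\preceq s_+^2I$ and $m$ has density at most $B$. Suppose $Th^d/\log T\to\infty$, and each coordinate class of $\mathcal G$ has pseudo-dimension $o(T)$. Let $\hat g$ be a B-GAN estimator.*

*(a) There is a constant $C_d$ with the following property. If $\mathcal G$ contains the generator $g(Z,X)=m$ and $\liminf\Gamma/(Th^d)>C_dBs_+^d$, then $E_0\min\{|\hat g(Z,X_0)-m_0|/h,1\}\to0$ in probability.*

*(b) Suppose instead that $\Gamma/(Th^d)\to0$ and $\mathbf K_0=0$. Let $m$ take values in a fixed bounded set, and let $b$ list the indicators of a partition of that set into $o(T)$ cells of diameter $o(h)$. Suppose $\mathcal G$ approximates the posterior within $o(h)$ in mean Wasserstein-1 distance. Then, for every bounded Lipschitz $\varphi$,*
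$$
E_0\,\varphi\big((\hat g(Z,X_0)-m_0)/h\big)-E\,\varphi\big((\theta-m)/h\big)\to0\quad\text{in probability}.
$$

*Proof.* Section A.4.

Part (b) says that the standardized draws have the correct law on average over the data. For nondegenerate posteriors, the two parts place the collapse at $\Gamma\asymp Th^d$. This is the table size multiplied by the prior mass of a ball of posterior size.

## 4. Discussion

For the critics studied here, capacity should be compared with the number of simulations that fall within the posterior. In regular scalar problems, a change in table size by a factor of about 2.1 separates a correct sampler from a point mass.

The Lipschitz constraint is the source of the bias. Suppose we drop the constraints and instead subtract $\frac12\sum_j\int\{\partial_\theta f(X_j,t)\}^2dt$ from the critic's objective. The loss becomes $\frac12\int\|Jr_t\|_2^2\,dt$, where $r_t$ is the residual vector and $J$ projects onto the span of the features. Given the $X_j$, its expectation is minimized by the true posterior, whatever the features. This supports the Cramér and scoring-rule losses of Bellemare et al. (2017) and Pacchiardi and Dutta (2022).

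Our results do not cover critics that learn their data features, the soft gradient penalty, or optimization dynamics. The convergence in Theorem 1 is in probability over $\theta_0$, rather than at every fixed value, and in Design I it may be logarithmically slow. For $d\ge2$ we have not found the constants or the intermediate limits.

## Appendix A. Proofs from Section 3

We write $\xi$ for a standard normal vector and $\operatorname{clip}$ for coordinatewise projection onto $[-1,1]$. We use the following known facts.

- **(F1)** An $L$-Lipschitz function of $\xi$ has variance at most $L^2$. It deviates from its median by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$.
- **(F2)** For a convex $L$-Lipschitz function of independent $[0,1]$-valued variables, that probability is at most $4e^{-x^2/(16L^2)}$ (Talagrand, 1996).
- **(F3)** Let $\Xi$ be a $T\times P$ standard normal matrix, and let $\mathcal C$ be a closed subset of the unit sphere of $\mathbb R^T$. With probability at least $1-e^{-x^2/2}$,
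$$\min_{v\in\mathcal C}\|\Xi^\top v\|_2\ge\sqrt{P-1}-E\sup_{v\in\mathcal C}\langle\xi,v\rangle-x$$
(Gordon, 1988).
- **(F4)** A class of sets of VC dimension $V$ has an $\epsilon$-net of size at most $e(V+1)(2e/\epsilon)^V$ in $L^1$ of any probability measure (Haussler, 1995). Its Rademacher complexity on $i$ points is $O(\sqrt{V/i})$. The latter bound also holds for uniformly bounded classes of pseudo-dimension $V$.

### A.1 The Geometry of the Critic

Let $\mathcal U$ be the set of $u\in[-1,1]^T$ of the form $u_j=\langle b(S_j),v\rangle+\langle\phi(X_j),w\rangle$, with $\|w\|\le\Lambda$ in Design II. Define the seminorm
$$
\Psi(r)=\max_{u\in\mathcal U}\langle u,r\rangle\le\|r\|_1.
$$
The slope vector of a critic lies in $\mathcal U$ at almost every $t$. Conversely, a finitely valued measurable map into $\mathcal U$ integrates to a critic. Integration by parts and the symmetry of $\mathcal U$ give
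$$
\mathcal L(g)=\int\Psi(r_t(g))\,dt,\qquad r_t(g)_j=F_g(t\mid S_j)-1\{\theta_j\le t\}.\tag{3}
$$
We compare $\Psi$ with the interpolation norm used by Montgomery-Smith (1990),
$$
\|r\|_\Gamma=\max\{\langle u,r\rangle:\|u\|_\infty\le1,\ \|u\|_2^2\le\Gamma\}.
$$
Let $\mathcal H\subset\mathbb R^T$ be spanned by the $k$ feature vectors from $b$ and, in Design II, the range of $\mathbf K_0$. It has dimension at most $2k$ and is determined by the $S_j$. Let $H$ be the orthogonal projection onto $\mathcal H$. Let $\mathcal D$ be generated by the pairs $(S_j,\theta_j)$ and by auxiliary variables independent of the table.

**Lemma 1.** *In the setting of Theorem 1, fix $\epsilon\in(0,1)$. There are $c_\epsilon>0$ and events $\Omega$ of probability tending to one such that, for large $n$, each $\mathcal D$-measurable $r$ satisfies*
$$
(1-\epsilon)\|r\|_\Gamma\le\Psi(r)\le(1+\epsilon)\sqrt\Gamma\,\|r\|_2+2\sqrt T\,\|Hr\|_2
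$$
*on $\Omega$, outside an event of conditional probability at most $e^{-c_\epsilon N}$ given $\mathcal D$.*

*Proof.* It suffices to prove this for small $\epsilon$, with $O(\epsilon)$ in place of $\epsilon$.

*Design II.* The slopes contributed by $\phi$ form the ellipsoid $\Lambda\mathbf K^{1/2}B_2$, where $B_2$ is the unit ball. On the event $\|\mathbf K_1-I\|_{\rm op}\le\epsilon$, comparison of support functions gives
$$
(1-\epsilon)\Lambda B_2\subset\Lambda\mathbf K^{1/2}B_2\subset\mathcal H+(1+\epsilon)\Lambda B_2.
$$
The first inclusion gives the lower bound. By the second, each $u\in\mathcal U$ equals $u_0+u_1$ with $u_0\in\mathcal H$ and $\|u_1\|_2\le(1+\epsilon)\Lambda$. Since $\Lambda^2=o(T)$, we have $\|u_0\|_2\le2\sqrt T$. This gives the upper bound.

*Design I, upper bound.* Condition on $\mathcal D$. Let $\Xi$ have rows $\phi(X_j)$, and put $\sigma=\{2\log(T/P)\}^{-1/2}\to0$, so that $\Gamma=\sigma^2P$. We bound the feasible weights as in Gluskin (1989), using the argument of Milman (1971) to keep the sharp constant.

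Let $\|x\|_{(P)}$ be the root mean square of the $P$ largest $|x_j|$. This is a norm, and
$$
T^{-1/2}\|x\|_2\le\|x\|_{(P)}\le\min\{\|x\|_\infty,\,P^{-1/2}\|x\|_2\}.
$$
Put $\|x\|_*=\inf_{v\in\mathcal H}\|x+v\|_{(P)}$, and let $M$ be the median of $\|\xi\|_*$.

We claim that $M\ge(1-o(1))/\sigma$. Let $y_j=\operatorname{sign}(\xi_j)/P$ on the $P$ largest $|\xi_j|$, and $y_j=0$ elsewhere. For fixed $\delta>0$, the expected number of $|\xi_j|$ above $(1-\delta)/\sigma$ is of larger order than $P$. Hence $\langle y,\xi\rangle\ge(1-o_P(1))/\sigma$. Also $Eyy^\top=I/(PT)$, so $E\|Hy\|_2^2\le k/(PT)$.

If $v\in\mathcal H$ and $\|\xi+v\|_{(P)}\le1/\sigma$, then $\|v\|_2\le\sqrt T/\sigma+\|\xi\|_2$. For all such $v$,
$$
\|\xi+v\|_{(P)}\ge\langle y,\xi\rangle-\|Hy\|_2\|v\|_2\ge\frac{1-o_P(1)}\sigma-O_P\big(\sqrt{k/\Gamma}\big).
$$
This proves the claim.

Apply (F1) at each point of an $\epsilon$-net of the unit sphere of $\mathbb R^P$. Except with probability $2(3/\epsilon)^Pe^{-\epsilon^2M^2P/2}\to0$, we have $|\|\Xi w\|_*-M|\le\epsilon M$ on the net. The usual approximation argument then gives $\|\Xi w\|_*\ge(1-4\epsilon)M\|w\|_2$ for all $w$. Let $\Omega$ be the event that this holds and $\|\Xi\|_{\rm op}\le3\sqrt T$.

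On $\Omega$, take $u=u_0+\Xi w\in\mathcal U$ with $u_0\in\mathcal H$. Then $\|\Xi w\|_*\le1$, so $\|w\|_2\le(1+O(\epsilon))\sigma$ and $\|u_0\|_2\le2\sqrt T$. Finally, $\|\Xi^\top r\|_2\le(1+\epsilon)\sqrt P\|r\|_2$ except with probability $e^{-\epsilon^2P/2}$. The upper bound follows.

*Design I, lower bound.* Let $r\ne0$ and $A=(1-2\epsilon)\|r\|_\Gamma<\|r\|_1$. By linear programming duality,
$$
\Psi(r)\ge\min\{\|y\|_1:\Xi^\top y=\Xi^\top r\}.
$$
It therefore suffices that the kernel of $\Xi^\top$ misses
$$
\mathcal C=\{(r-y)/\|r-y\|_2:\|y\|_1\le A\}.
$$
We bound the Gaussian width of $\mathcal C$ by the polarity method of Chandrasekaran et al. (2012). The factor $2\log(T/P)$ is the one found in sparse recovery by Donoho and Tanner (2009).

Let $v$ attain $\|r\|_\Gamma$, so that $v_jr_j\ge0$ for all $j$. Put $u=\operatorname{clip}((1-\epsilon)v+\sigma\xi)$. The map $x\mapsto E\operatorname{clip}(x+\sigma\xi_1)$ is odd, concave on $[0,\infty)$, and at least $1-\sigma$ at $x=1$. Thus, once $\Gamma\ge1$,
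$$
E\langle u,r\rangle\ge(1-\sigma)(1-\epsilon)\|r\|_\Gamma,\qquad\operatorname{Var}\langle u,r\rangle\le\sigma^2\|r\|_2^2\le\sigma^2\|r\|_\Gamma^2.
$$
So $\langle u,r\rangle\ge A$ with probability tending to one, uniformly in $r$. In that case $\langle u,x\rangle\ge0$ on $\mathcal C$, and
$$
\sup_{x\in\mathcal C}\langle-\xi,x\rangle\le\|u/\sigma-\xi\|_2\le(1-\epsilon)\sqrt P+\big\|(|\xi|-1/\sigma)_+\big\|_2.
$$
The last norm has mean square at most $4T\sigma^3e^{-1/(2\sigma^2)}=4\sigma^3P=o(P)$. This bounds the median of the supremum. By (F1), its mean is at most $(1-\epsilon/2)\sqrt P$ for large $n$.

Now (F3) shows that the kernel misses $\mathcal C$, except with probability $e^{-\epsilon^2P/32}$. Since $P/N\to\infty$, the lemma follows. ∎

### A.2 The Game at One Cut Point

By (2), Jensen's inequality and quantile coupling given $S_j$, there are $\mathcal D$-measurable variables $\theta_j'=m_j+hs(m_j)\zeta_j$ with $\zeta_j\sim\Phi$ independent of $S_j$ and $E|\theta_j-\theta_j'|=o(h)$. Replacing $\theta_j$ by $\theta_j'$ changes (1) by $o_P(N)$, uniformly in $g$. We make this replacement from now on.

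Call $t$ *regular* if $\pi$ is continuous at $t$, the density convergence in Assumption A holds at $t$, and $\gamma(t)\ne\gamma_2$. Almost every $t$ is regular. Fix such a point and write
$$
\gamma=\gamma(t),\quad\kappa=\kappa(\gamma),\quad\rho=\pi(t)s(t),\quad L(t)=\rho\,\mathcal V(\kappa).
$$
Given the $S_j$, the labels $Y_j=1\{\theta_j\le t\}$ are independent Bernoulli variables with means $p_j=\Phi((t-m_j)/(hs(m_j)))$. Let $E'$ denote this conditional expectation, and put $q_j=q(p_j)$.

Suppose $0\le\varphi\le Cq$ and $\varphi$ has finitely many discontinuities. Then
$$
\frac1N\sum_j\varphi(p_j)\to\rho\int\varphi(\Phi(z))\,dz\quad\text{in probability}.\tag{4}
$$
Indeed, the mean is $\int\varphi(\Phi(z/s(t-hz)))\pi_n(t-hz)\,dz$, which converges by domination, and the variance is $O(1/N)$.

The candidate equilibrium is
$$
F_j^*=D_\gamma(p_j),\qquad u_j^*(y)=a_\kappa(p_j)(p_j-y),\quad y\in\{0,1\}.
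$$
We have $|u_j^*|\le1$ and $E'u_j^*(Y_j)=0$. Let $y_j=1\{p_j\ge\frac12\}$ be the more likely label. If $\gamma>\gamma_2$, then $F_j^*=y_j$. If $\gamma<\gamma_2$, checking the cases $\kappa(1-q_j)\le1$ and $\kappa(1-q_j)>1$ gives
$$
F_j^*=y_j+u_j^*(y_j)/\kappa,\qquad u_j^*(y)=\operatorname{clip}\big(\kappa(F_j^*-y)\big).\tag{5}
$$
For $F\in[0,1]^T$, define
$$
Q(F)=\max\Big\{\sum_jE'[u_j(Y_j)(F_j-Y_j)]:\ |u_j|\le1,\ \sum_jE'u_j(Y_j)^2\le\Gamma\Big\}.
$$

**Lemma 2.** *Let $t$ be regular with $\pi(t)>0$. Then $\min_FQ(F)/N\ge L(t)-o_P(1)$. For every $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one,*
$$
Q(F)\le N(L(t)+\delta)\quad\Longrightarrow\quad\|F-F^*\|_2^2\le\epsilon N.
$$

*Proof.* We may assume $Q(F)\le N(L(t)+1)$. The point $u=0$ is strictly feasible, so Lagrangian duality gives $\lambda\ge0$ with
$$
Q(F)=\frac{\lambda\Gamma}2+\sum_jE'\max_{|u|\le1}\Big\{u(F_j-Y_j)-\frac{\lambda u^2}2\Big\}.
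$$
Each maximum is nonnegative, so $\lambda\le2Q(F)/\Gamma$ is bounded. Put
$$
x_j(y)=F_j-y-\lambda u_j^*(y),\qquad\Delta_j(y)=\max_{|u|\le1}\Big\{(u-u_j^*(y))x_j(y)-\frac\lambda2(u-u_j^*(y))^2\Big\}\ge0.
$$
Expanding around $u_j^*$ gives
$$
Q(F)=\mathcal V_T+\frac\lambda2(\Gamma-\mathcal E_T)+\sum_jE'\Delta_j(Y_j),\tag{6}
$$
where $\mathcal V_T=\sum_ja_\kappa(p_j)p_j(1-p_j)$ and $\mathcal E_T=\sum_jE'u_j^*(Y_j)^2$. By (4),
$$
\mathcal V_T/N\to L(t),\qquad(\Gamma-\mathcal E_T)/N\to\rho\{\gamma-\mathcal E(\kappa)\}\ge0.
$$
This proves the first claim.

Now suppose $Q(F)\le N(L(t)+\delta)$. With probability tending to one, the last sum in (6) is at most $2\delta N$. If $|u_j^*(y)|\le1-\eta$, the choice $u=u_j^*(y)+\eta x_j(y)/(1+\lambda)$ is feasible and gives
$$
\Delta_j(y)\ge\frac{\eta\,x_j(y)^2}{2(1+\lambda)}.\tag{7}
$$
The label $y_j$ has probability at least one half, so $\sum_ju_j^*(y_j)^2\le2\mathcal E_T\le CN$.

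*Case $\gamma<\gamma_2$.* Here $|u_j^*(y_j)|\le\kappa/2<1$, so (7) gives $\sum_jx_j(y_j)^2\le C\delta N$.

Choose $q_0\in(0,\frac12)$ with $\kappa(1-q_0)<1$. By (4), the rows with $q_j\ge q_0$ number at least a positive multiple of $N$. In these rows both labels have probability at least $q_0$, both satisfy the condition for (7), and $x_j(0)-x_j(1)=1-\lambda\kappa$. Hence $(1-\lambda\kappa)^2\le C\delta$. By (5),
$$
F_j-F_j^*=x_j(y_j)+(\lambda-1/\kappa)u_j^*(y_j),
$$
and so $\|F-F^*\|_2^2\le C\delta N$.

*Case $\gamma>\gamma_2$.* Now $(\Gamma-\mathcal E_T)/N$ has a positive limit, so (6) gives $\lambda\le C\delta$. By (4), we can fix $\eta>0$ so that at most $\epsilon N/2$ rows have $q_j>(1-\eta)/2$, with probability tending to one.

In the other rows, $|u_j^*(y_j)|\le2q_j\le1-\eta$ and $F_j-F_j^*=x_j(y_j)+\lambda u_j^*(y_j)$. By (7), these rows contribute at most $C_\eta\delta N$ to $\|F-F^*\|_2^2$. Take $\delta$ small. ∎

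**Lemma 3.** *Write $F_g=(F_g(t\mid S_j))_j$. For every $\epsilon>0$, with probability tending to one,*
$$
\Psi(r_t(g))\ge(1-\epsilon)Q(F_g)-\epsilon N\quad\text{for all }g\in\mathcal G.
$$

*Proof.* Condition on the $S_j$ and fix $F$. Let $u=(u_j(Y_j))_j$ attain $Q(F)$. Both $\|u\|_2^2$ and $\langle u,F-Y\rangle$ have variance at most $\Gamma$. By Chebyshev's inequality, with probability at least $7/9$,
$$
\|u\|_2^2\le\Gamma+3\sqrt\Gamma,\qquad\langle u,F-Y\rangle\ge Q(F)-3\sqrt\Gamma.
$$
Rescaling $u$ shows that the median of $\|F-Y\|_\Gamma$ is at least $(1-o(1))Q(F)-3\sqrt\Gamma$.

This function of $Y$ is convex and $\sqrt\Gamma$-Lipschitz. By (F2) and Lemma 1,
$$
\Psi(F-Y)\ge(1-\epsilon)Q(F)-\epsilon N/2
$$
on $\Omega$, except with probability $e^{-c'N}$ for some $c'>0$.

Apply (F4) to the sets $\{g\le t\}$, under the product of the noise law and the empirical law of the $S_j$. The vectors $F_g$ then have an $\ell_1$-net of radius one and size $e^{o(N)}$. Take a union bound over this net. Both $\Psi$ and $Q$ are 1-Lipschitz in $\ell_1$, which completes the proof. ∎

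### A.3 Proof of Theorem 1

**Step 1: a generator close to the candidate.** With $z=(t-m)/(hs(m))$, define
$$
F^*(t\mid S)=D_{\gamma(t)}(\Phi(z)),\qquad F^\dagger(t\mid S)=D_{\gamma(m)}(\Phi(z)).
$$
The first function need not be monotone in $t$, but the second is a distribution function. Moreover,
$$
\frac1hE\int|F^*-F^\dagger|\,dt=\iint\pi_n(x)s(x)\,\big|D_{\gamma(x+hs(x)z)}(\Phi(z))-D_{\gamma(x)}(\Phi(z))\big|\,dz\,dx\to0.\tag{8}
$$
Indeed, the difference is at most $q(\Phi(z))$ and tends to zero at regular $x$, while $\pi_n\to\pi$ in $L^1$ by Scheffé's lemma.

The quantiles of $D_\gamma\circ\Phi$ are bounded in absolute value by those of $\Phi$. Truncation and Assumption B therefore give $g_n\in\mathcal G$ with $E\int|F_{g_n}-F^*|\,dt=o(h)$. Put $r_t^*=(F^*(t\mid S_j)-Y_j)_j$. By (3),
$$
\mathcal L(\hat g)\le\int\Psi(r_t^*)\,dt+o_P(N).\tag{9}
$$

**Step 2: the loss of the candidate.** Let $t$ be regular. If $\gamma(t)>\gamma_2$, then $\|r_t^*\|_1$ counts the rows with $Y_j\ne y_j$. Hence
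$$
\Psi(r_t^*)/N\le\|r_t^*\|_1/N\to\rho\int q(\Phi)\,dz=L(t).
$$
If $\gamma(t)<\gamma_2$, put $u^*=(u_j^*(Y_j))_j$ and $e=r_t^*-u^*/\kappa$. By (5), $e_j\ne0$ implies $u_j^*=\operatorname{sign}(e_j)$. Therefore $\|e\|_1=\langle u^*,r_t^*\rangle-\|u^*\|_2^2/\kappa$.

By (4) and Chebyshev's inequality, $\langle u^*,r_t^*\rangle/N\to L(t)$ and $\|u^*\|_2^2/N\to c$. Lemma 1 now gives
$$
\frac{\Psi(r_t^*)}N\le\frac{\|e\|_1}N+\frac{\Psi(u^*)}{\kappa N}\le L(t)+o_P(1)+A_n(t),\qquad A_n(t)=\frac{2\sqrt T\|Hu^*\|_2}{\kappa N}.
$$
Set $A_n(t)=0$ when $\gamma(t)\ge\gamma_2$. The entries of $u^*$ are conditionally independent and centered, so $E'\|Hu^*\|_2^2\le\kappa^2\sum_jH_{jj}q_j$. Each $q_j$ has integral at most $Ch$ over $t$. Thus
$$
E\int A_n(t)^2\,dt\le CThk/N^2=Ck/N\to0.
$$

We now integrate over $t$. The variables $|r^*_{t,j}|$ are independent, lie in $[0,1]$, and satisfy $E'|r_{t,j}^*|\le2q_j$. So $\|r_t^*\|_1/N$ has second moment bounded uniformly in $t$ and $n$. It dominates $(\Psi(r_t^*)/N-L(t)-A_n(t))_+$, whose expected integral over any interval $[-M,M]$ therefore tends to zero.

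Outside this interval, the expected integral of $\|r_t^*\|_1/N$ is at most $C\,P(|m|>M/2)+o(1)$. Letting $M\to\infty$ in (9) gives
$$
\mathcal L(\hat g)/N\le\int L(t)\,dt+o_P(1).\tag{10}
$$

**Step 3: convergence on the table.** Let $L_n(t)=\Psi(r_t(\hat g))/N\ge0$. Lemmas 2 and 3 show that $(L(t)-L_n(t))_+\to0$ in probability for almost every $t$. This is trivial where $\pi(t)=0$. Since $L$ is integrable, $E\int(L-L_n)_+\to0$. Together with (10),
$$
\int|L_n-L|\,dt\to0\quad\text{in probability}.
$$
This proves (b).

Every subsequence has a further subsequence along which $L_n(t)\to L(t)$ in probability for almost every $t$. It suffices to prove (a) along such a subsequence. For almost every $t$ with $\pi(t)>0$, Lemmas 2 and 3 then give
$$
\frac1N\sum_j\{F_{\hat g}(t\mid S_j)-F^*(t\mid S_j)\}^2\to0\quad\text{in probability}.\tag{11}
$$

**Step 4: convergence at the observed data.** Fix $M$ and define
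$$
R_n(t)=h^{-1}E_0\big[\{F_{\hat g}(t\mid S_0)-F^*(t\mid S_0)\}^2\,1\{|m_0-t|\le Mh\}\big].
$$
The number of rows with $|m_j-t|\le Mh$ is $(2M\pi(t)+o_P(1))N$. Given their indices, these rows are i.i.d. from the corresponding conditional law.

The functions $F_g(t\mid\cdot)$ are averages over $Z$ of indicators from a class of VC dimension $o(N)$. By (F4), Jensen's inequality and contraction, the squared differences obey a uniform law of large numbers on these rows. So (11) implies $R_n(t)\to0$ in probability.

Also $R_n(t)\le h^{-1}P(|m-t|\le Mh)$. This bound has integral $2M$ and converges almost everywhere to $2M\pi(t)$. Generalized dominated convergence gives $E\int R_n\to0$. Substituting $t=m_0+hs(m_0)z$ and using (8), we obtain
$$
E\int_{|z|\le M/s_+}\{\hat\Phi(z)-D_{\gamma(m_0)}(\Phi(z))\}^2\,dz\to0.
$$
The family $\{D_\gamma\circ\Phi\}$ is tight and $M$ is arbitrary, so the Lévy distance tends to zero in probability. Finally, $\theta_0$ is almost surely regular and $m_0-\theta_0\to0$ in probability. We may therefore replace $\gamma(m_0)$ by $\gamma(\theta_0)$. ∎

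### A.4 Proof of Theorem 2

As in Section A.2, a coupling lets us assume that $\theta_j=m_j+h\zeta_j$. Here $\zeta_j=\Sigma(X_j)^{1/2}\xi_j$, and $\xi_j\sim N(0,I_d)$ is independent of $X_j$.

**Part (a).** Fix $\eta\in(0,1)$ and a small $\delta\in(0,1)$. Define
$$
\chi_j(z)=(|\zeta_j|-|z+\zeta_j|)_+-(|\zeta_j|-|z-\zeta_j|)_++\delta\,1\{s_+|\xi_j|\le\eta\}\min\{(|z|-2\eta)_+,1\}.
$$
The gradients of the three terms have disjoint supports up to null sets, so $\chi_j$ is 1-Lipschitz. Also $\chi_j(\zeta_j)=-|\zeta_j|$. Put $f_j(t)=h\chi_j((t-m_j)/h)$. Then
$$
\sum_j|\nabla f_j(t)|^2\le\sum_j\big[1\{|t-m_j|\le2hs_+|\xi_j|\}+\delta^2\,1\{|t-m_j|\le3h\}\big].
$$
Let $C_d$ be $2^dE|\xi_1|^d$ times the volume of the unit ball. The right side has mean at most $Th^dB\{C_ds_+^d+O(\delta^2)\}$.

As $t$ varies, the indicators range over classes of fixed VC dimension. The relative deviation inequality (Vapnik, 1998) says that, with probability tending to one, all such counts are at most $(1+\delta)$ times their means plus $O(\log T)$. For small $\delta$, it follows that
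$$
\operatorname*{ess\,sup}_t\sum_j|\nabla f_j(t)|^2\le(1-\delta)\Lambda^2
$$
with probability tending to one.

Set $\psi(t)=\sum_{i,j}\phi(X_i)(\mathbf K^{-1})_{ij}f_j(t)$. Then $\langle\phi(X_j),\psi\rangle=f_j$. Since $\mathbf K\succeq(1-o_P(1))I$, the map $\psi$ is $\Lambda$-Lipschitz with probability tending to one. So the $f_j$ define a critic.

The variables $E_Z\chi_j((g(Z,X_j)-m_j)/h)$ obey a law of large numbers uniformly over $\mathcal G$. To see this, use their envelope $1+s_+|\xi_j|$ to restrict to bounded $\xi_j$. Then $\chi_j$ is constant outside a fixed ball, so the coordinates of its argument can be truncated. Now (F4) and contraction apply.

The first two terms of $\chi_j$ together are odd in $\zeta_j$ and have conditional mean zero. Therefore, uniformly in $g$,
$$
\frac{\mathcal L(g)}{Th}\ge E|\zeta_1|+\delta\,P(s_+|\xi_1|\le\eta)\,E_0\min\Big\{\Big(\frac{|g(Z,X_0)-m_0|}h-2\eta\Big)_+,1\Big\}-o_P(1).
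$$
The generator $m$ has loss at most $h\sum_j|\zeta_j|=Th\{E|\zeta_1|+o_P(1)\}$. So the last expectation tends to zero at $\hat g$. Since $\eta$ is arbitrary, (a) follows.

**Part (b).** We first show that the generator with laws $\mu_j=N(m_j,h^2\Sigma(X_j))$ has loss $o_P(Th)$. Given a critic, write $f(X_j,\cdot)=\bar f_j+e_j$, where $\bar f_j$ is the average over the rows in the cell of $j$. Then $\bar f_j$ is 1-Lipschitz and $e_j$ is 2-Lipschitz.

Subtracting cell averages removes the contribution of $b$ and cannot increase a sum of squares. On the event $\|\mathbf K\|_{\rm op}\le2$, we thus have $\sum_j|\nabla e_j(t)|^2\le2d\Lambda^2$ almost everywhere. Fix $M$, and let $B_j$ be the ball of radius $Mh$ about $m_j$. These balls lie in a fixed bounded set, so
$$
\frac1T\sum_jh^{-d}\int_{B_j}|\nabla e_j|^2\le\frac{C\Lambda^2}{Th^d}\to0.
$$
By the Arzelà–Ascoli theorem, 2-Lipschitz functions on a fixed ball have vanishing oscillation when their squared gradients have vanishing integral. After rescaling, Markov's inequality gives $\sum_j\operatorname{osc}_{B_j}e_j=o(Th)$, uniformly over critics.

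Draws outside the balls contribute at most $CTh\,E(s_+|\xi_1|-M)_+$ in expectation. Letting $M\to\infty$ shows that the $e_j$ contribute $o_P(Th)$ to the loss.

For a cell with $i$ rows, consider the supremum of $\sum_j\{\int f\,d\mu_j-f(\theta_j)\}$ over 1-Lipschitz $f$. Its conditional mean is at most $hi\,\omega(i)$, for a bounded function $\omega$ with $\omega(i)\to0$. This follows by rescaling, truncating to a ball, and applying Chebyshev's inequality on a finite uniform net of Lipschitz functions. There are $o(T)$ cells, so the $\bar f_j$ also contribute $o_P(Th)$.

The approximation assumption now gives $\mathcal L(\hat g)=o_P(Th)$. Take $\varphi$ bounded and 1-Lipschitz, and choose a point $c(X)$ in each cell. The functions $\pm h\varphi((\theta-c(X))/h)$ are critics, and $|c(X)-m|=o(h)$. Hence
$$
\frac1T\sum_j\big\{E_Z\varphi\big((\hat g(Z,X_j)-m_j)/h\big)-\varphi(\zeta_j)\big\}\to0\quad\text{in probability}.
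$$
If $\varphi$ is constant outside a ball, the uniform law of large numbers from part (a) gives the claim. Applying this case to cutoff functions shows that the standardized draws are asymptotically tight. The claim then extends to every bounded Lipschitz $\varphi$. ∎
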